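\documentclass[12pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\FF}{\mathsf{FF}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\DKL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Minimax Rates for Neural Estimation and Optimization of Directed Information over Continuous Spaces}
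\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how fast the directed information across an unknown continuous channel with memory can be estimated and optimized. Tsur, Aharoni, Goldfeld and Permuter gave asymptotic consistency theorems for a recurrent neural network method for this problem. We consider unifilar channels on compact cubes with $d_x$-dimensional input, a bounded Lipschitz log-density, and a state that contracts by a factor $\rho<1$. Let $r_n=\exp\big(-\sqrt{2\log(1/\rho)\log n/d_x}\big)$. From one trajectory of length $n$, a modification of their method estimates both the feedforward and the feedback capacity with error $O(r_n\log n)$. The same bound holds for the directed information itself, simultaneously over all feedforward inputs, stationary or not, and over feedback inputs with fading memory. Conversely, if the state has dimension at least two, every estimator has worst-case error $\Omega(r_n/\sqrt{\log n})$, even with adaptive inputs and channel resets. The minimax rate is therefore $r_n$ up to logarithmic factors, which is slower than every power of $n$.
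\end{abstract}

\section{Introduction}

Directed information (DI) \cite{massey1990} is the measure of dependence that governs communication with feedback. Its maximum over input processes is the standard expression for the capacity of a channel with memory. This maximum is rarely available in closed form, and often the channel itself is known only through samples. It must then be estimated from data. An estimate is of limited use without a bound on its error, and the goal of this paper is to find the best possible such bound for a nonparametric class of continuous channels.

\subsection{Estimation and Optimization of Directed Information}

Our starting point is the work of Tsur, Aharoni, Goldfeld and Permuter \cite{tsur2022}. Their DI neural estimator (DINE) fits two recurrent neural networks (RNNs) through the Donsker--Varadhan (DV) formula. A third RNN, the neural distribution transformer (NDT), generates the channel input and is tuned to maximize the estimate. They give two main theorems. The first states that the DINE is consistent for a fixed stationary ergodic pair of processes \cite[Theorem~2]{tsur2022}. The second builds on it and states that the combined DINE--NDT method is consistent for unifilar channels \cite[Theorem~3]{tsur2022}. It assumes that the state map $f_{\mathsf z}$, and the map $f_{\mathsf y}$ that produces the output from the state, input and noise, are continuously differentiable and satisfy
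\begin{equation}\label{eq:product}
\mathrm{Lip}(f_{\mathsf z})\big(1+\mathrm{Lip}(f_{\mathsf y})\big)<1.
\end{equation}
Neither theorem has a rate. The limit in the second is the largest DI rate within a class of stationary inputs, which is presented there as a lower bound on capacity. Moreover, each candidate generator has to be run through the channel. See \cite{tsur2023} for discrete alphabets and \cite{survey2026} for a recent survey.

Quantitative guarantees are available for narrower problems. For a fixed pair of processes, rates for DI estimation are known over finite alphabets \cite{jiao2013,ks2016} and for Gaussian sequences \cite{zheng2025}. Neural estimators of divergences have non-asymptotic bounds for independent samples \cite{sreekumar2022}. For capacity, \cite{egger2024} gives confidence intervals for discrete memoryless channels, and \cite{hager2022} proposes a neural method based on the dual formula. We know of no upper or lower bound on the rate of capacity estimation for a nonparametric class of continuous channels with memory.

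\subsection{Contributions}

We replace the consistency statements of \cite{tsur2022} by finite-sample bounds that are optimal up to logarithmic factors. The channels considered have a contracting state, which is a weaker requirement than \eqref{eq:product}, and a bounded Lipschitz log-density. Remark~\ref{rem:assumptions} compares the hypotheses in detail.

First, we bound the error of a neural DI estimate uniformly over input processes. The inputs need not be stationary or ergodic, and their laws may be singular with respect to that of the training input. Second, we obtain the same bound for the feedforward and feedback capacities themselves, from $n$ channel uses in total. This rests on a perturbation inequality showing that feedback capacity is Lipschitz in the channel law, up to a logarithm. Third, we prove a lower bound with the same constant in the exponent. Its hard instances are smooth and satisfy \eqref{eq:product}, so it also limits every method in the setting of \cite{tsur2022}.

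Several ideas are borrowed. The three-network architecture and the uniform reference measure are from \cite{tsur2022}. Our training criterion is a log-loss version of the disagreement-based regression of Amortila, Cao and Krishnamurthy \cite{amortila2024}. Counting input histories at a resolution that coarsens with the lag is familiar from the theory of fading-memory systems \cite{dahleh1995,pan2024}, and subpolynomial rates also arise in functional regression \cite{mas2012}. Those classes contain arbitrary regular functionals of an infinite-dimensional argument, whereas our lower bound needs only a two-dimensional state. It uses a contracting version of the combination locks of reinforcement learning (see, e.g., \cite{kal2016}). Our count of coupling failures follows Bressaud, Fern\'andez and Galves \cite{bfg1999}, and adaptation uses Lepski's method \cite{lepski1990}.

\subsection{Organization}

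Section~\ref{sec:prel} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:opt} treats its optimization. Section~\ref{sec:conc} lists open questions. The theorems are proved in Section~\ref{sec:proofs} and the lemmas in Section~\ref{sec:lemmas}.

\section{Background and Preliminaries}\label{sec:prel}

\subsection{Notation}

The input, output and state spaces are $\cX=[0,1]^{d_x}$, $\cY=[0,1]^{d_y}$ and $\cZ=[0,1]^{d_z}$. We write $\|\cdot\|$ for the $\ell_1$ norm, $x^t$ for $(x_1,\dots,x_t)$, and $\mu$ for Lebesgue measure on a unit cube of any dimension. Densities are identified with the measures they define. The Kullback--Leibler divergence is $\DKL$, and $\TV$ is the total variation distance, with values in $[0,1]$. Logarithms are natural. The function $\omega(\delta):=\delta\log(e+1/\delta)$ is increasing and satisfies $\omega(a\delta)\le a\,\omega(\delta)$ for $a\ge1$.

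The letters $c,K,n_0$ denote positive constants that may change from line to line. They depend only on the dimensions and on the parameters $\rho,M$ introduced below.

\subsection{Directed Information and Channel Capacity}

A \emph{channel} $W$ is a sequence of conditional densities $w_t(\cdot|x^t,y^{t-1})$ on $\cY$. A \emph{policy} $\pi$ consists of a random seed $V$ in a standard Borel space and kernels $\pi_t(\cdot|v,x^{t-1},y^{t-1})$ on $\cX$. Together they generate $V,X_1,Y_1,X_2,Y_2,\dots$ in this order. A policy is \emph{feedforward} if $V$ is a random input sequence and $X_t=V_t$.

All our channels have bounded log-densities. The DI per channel use is then
\begin{equation}\label{eq:di}
\sI_m(\pi,W):=\frac1m\sum_{t=1}^m \sI(X^t;Y_t|Y^{t-1})
=\frac1m\sum_{t=1}^m\EE\,\DKL(w_t\|\mu)-\frac1m\DKL(P_{Y^m}\|\mu),
\end{equation}
where $w_t$ is evaluated at $(X^t,Y^{t-1})$. Its limit in $m$, if it exists, is the DI rate. Let $\sC_m^{\FB}(W)$ be the supremum of \eqref{eq:di} over all policies, and $\sC_m^{\FF}(W)$ the supremum over feedforward policies. As in \cite[Remark~1]{tsur2022}, the capacities are
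\[
\sC^\bullet(W):=\lim_{m\to\infty}\sC_m^\bullet(W),\qquad \bullet\in\{\FF,\FB\}.
\]
Lemma~\ref{lem:horizon} shows that these limits exist for the following class.

\begin{definition}[Contracting unifilar channels]\label{def:class}
Let $\rho\in(0,1)$ and $M>0$. The class $\cW(\rho,M,d_z)$ consists of the channels
\[
Y_t\sim w(\cdot|Z_{t-1},X_t),\qquad Z_t=f(Z_{t-1},X_t,Y_t),\qquad Z_0=z_0\in\cZ,
\]
for which $\log w$ is $M$-Lipschitz in $(z,x,y)$, $|\log w|\le M$, and $f:\cZ\times\cX\times\cY\to\cZ$ satisfies
\begin{equation}\label{eq:contract}
\|f(z,x,y)-f(z',x',y')\|\le\rho\|z-z'\|+M\|x-x'\|+M\|y-y'\|.
\end{equation}
\end{definition}

The functions $f,w$ and the point $z_0$ are unknown, and the state is not observed.

A \emph{window} of length $k$ is a tuple $(x,y)=(x_0,\dots,x_k;y_1,\dots,y_k)$, indexed by lag. Start the channel at state $z$, feed it the pairs $(x_k,y_k),\dots,(x_1,y_1)$, and let $w[z;x,y]$ be the output density for the next input $x_0$. Iterating \eqref{eq:contract} gives, for every channel in $\cW(\rho,2M,d_z)$,
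\begin{equation}\label{eq:fading}
\TV\big(w[z;x,y],w[z';x',y]\big)\le\Big\|\log\frac{w[z;x,y]}{w[z';x',y]}\Big\|_\infty
\le K\Big(\rho^k\|z-z'\|+\sum_{j=0}^k\rho^j\|x_j-x_j'\|\Big).
\end{equation}

\begin{definition}[Policies with fading memory]
Let $\gamma=(\gamma_k)_{k\ge0}$ be a summable sequence in $[0,1)$. A policy belongs to $\Pi(\gamma)$ if, for every $t$, $k$ and seed value, the kernels $\pi_t$ at two histories that share their last $k$ input-output pairs are within $\gamma_k$ in total variation.
\end{definition}

Every feedforward policy belongs to $\Pi(0)$, however long the memory of its input process, because that memory is carried by the seed.

\subsection{Recurrent Neural Networks and the DV Representation}

An RNN computes its next state and its output from its current state and input by a ReLU network. It starts from the zero state and may have any finite size. We use two standard facts. Every continuous piecewise affine function with finitely many pieces is a ReLU network \cite{arora2018}. ReLU networks are uniformly dense in the continuous functions on any compact subset of Euclidean space \cite{leshno1993}.

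The DV representation \cite{dv1983} states that $\DKL(P\|Q)\ge\EE_P[g]-\log\EE_Q[e^g]$ for every bounded measurable $g$. Equality holds at $g=\log(\mathrm dP/\mathrm dQ)$ when this function is bounded.

\section{Main Results}\label{sec:main}

The data are a single trajectory $D_n=(X^n,Y^n)$ of the channel. The training input may be i.i.d.\ uniform or, more generally, any process of the following kind. Its law need not be known.

\begin{assumption}\label{ass:train}
For every $t$, the conditional law of the training input $X_t$ given $(X^{t-1},Y^{t-1})$ dominates $e^{-M}\mu$.
\end{assumption}

All rates are expressed through
\[
\kappa:=\sqrt{\frac{2\log(1/\rho)}{d_x}},\qquad r_n:=\exp\big(-\kappa\sqrt{\log n}\big).
\]

\subsection{Directed Information Neural Estimation}

The method has two stages. The first fits a recurrent DV potential to $D_n$ and reads it as a channel $\widehat W$. The second runs a given policy $\pi$ through $\widehat W$ and fits a potential to the output alone. The resulting estimate $\widehat\sI_m(\pi)$ is defined in \eqref{eq:dine}. Only the first stage uses data.

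\begin{theorem}[Uniform error bound]\label{thm:di}
Let $W\in\cW(\rho,M,d_z)$ and $n\ge n_0$, and let Assumption~\ref{ass:train} hold. With probability at least $1-2n^{-2}$, simultaneously for all $\gamma$,
\[
\sup_{\pi\in\Pi(\gamma)}\ \sup_{m\ge1/r_n}\big|\widehat\sI_m(\pi)-\sI_m(\pi,W)\big|\le K_\gamma\,r_n\log n,
\]
where $K_\gamma$ depends only on $\gamma$, $\rho$, $M$ and the dimensions.
\end{theorem}

In particular, if such a policy has a DI rate, every limit point of $\widehat\sI_m(\pi)$ as $m\to\infty$ lies within $K_\gamma r_n\log n$ of it.

\subsection{Optimization over Continuous Spaces}

Let $\widehat\sC_n^\bullet$ be the supremum of the estimate over NDTs, with or without feedback, as in \eqref{eq:ndt}. In the next theorem, $\sC^{\FB}$ is the capacity over all policies, with no fading-memory restriction.

\begin{theorem}[Capacity estimation]\label{thm:cap}
Let $W\in\cW(\rho,M,d_z)$ and $\bullet\in\{\FF,\FB\}$, and let Assumption~\ref{ass:train} hold.
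\begin{enumerate}
\item For $n\ge n_0$, with probability at least $1-2n^{-2}$,
\[
\big|\widehat\sC_n^\bullet-\sC^\bullet(W)\big|\le K\,r_n\log n.
\]
\item There is an estimator $\widetilde\sC_n^\bullet$, not depending on $(\rho,M,d_z)$, such that
\[
\limsup_{n\to\infty}\frac{\log|\widetilde\sC_n^\bullet-\sC^\bullet(W)|}{\sqrt{\log n}}\le-\kappa\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\subsection{Minimax Optimality}

For the converse we allow much stronger access to the channel. An \emph{interactive estimator} uses the channel $n$ times. It may randomize, choose each input from all earlier observations, and reset the state to $z_0$ before any use.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d_z\ge2$, $\bullet\in\{\FF,\FB\}$ and $n\ge n_0$. For every interactive estimator $\widehat\sC$ there is a channel $W\in\cW(\rho,M,d_z)$ such that
\[
\PP\left(\big|\widehat\sC-\sC^\bullet(W)\big|\ge\frac{c\,r_n}{\sqrt{\log n}}\right)\ge\frac13.
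\]
This channel has smooth state and output maps satisfying \eqref{eq:product}.
\end{theorem}

The estimate $\widehat\sC_n^\bullet$ lies in $[0,2M]$ by Lemma~\ref{lem:neural} and \eqref{eq:di}. For $d_z\ge2$, Theorems~\ref{thm:cap} and~\ref{thm:lower} therefore give
\begin{equation}\label{eq:minimax}
\frac{c\,r_n}{\sqrt{\log n}}\ \le\ \inf_{\widehat\sC}\ \sup_{W\in\cW(\rho,M,d_z)}\EE\big|\widehat\sC-\sC^\bullet(W)\big|\ \le\ K\,r_n\log n .
\end{equation}
Hence the number of channel uses needed for accuracy $\delta\to0$ is
\[
\exp\left(\big(1+o(1)\big)\frac{d_x\log^2(1/\delta)}{2\log(1/\rho)}\right).
\]
The leading term is the same for both capacities and does not involve $M$, $d_y$ or $d_z$. Theorem~\ref{thm:di} is optimal in the same sense. Indeed, maximizing any uniform DI estimate over feedforward policies at horizon $m=n$ estimates $\sC^{\FF}$, with an additional error $O(\log n/n)$ by Lemma~\ref{lem:horizon}.

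\begin{remark}[Comparison of hypotheses]\label{rem:assumptions}
Condition \eqref{eq:product} implies \eqref{eq:contract}, which places no smallness condition on the dependence on inputs and outputs. The proofs in \cite{tsur2022} also use a compact output space, bounded optimal potentials and Lipschitz networks. We require compact input and state spaces as well, and we impose the Lipschitz property on $\log w$, the optimal potential. Thus Theorem~\ref{thm:di} concerns specified inputs to such a channel, rather than arbitrary ergodic pairs.

Some such hypothesis is needed, because \eqref{eq:product} alone allows no uniform rate. Consider the scalar memoryless channels $w(y|x)=1+(x-\frac12)\sigma_{\lceil Ny\rceil}\sin(2\pi Ny)$ with $\sigma\in\{\pm1\}^N$. They satisfy \eqref{eq:product} with a constant state map, and all have the same positive capacity. For uniformly random $\sigma$, the averaged likelihood of $n$ outputs equals one unless two of them fall in the same cell of length $1/N$. The data are therefore within $n^2/N$ in total variation of data from a channel of capacity zero, and $N$ is arbitrary.
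\end{remark}

\section{Directed Information Neural Estimation}\label{sec:est}

\subsection{Difficulties in Passing from Estimation to Optimization}

An optimizer may steer the channel into histories that the training input visits with probability only $n^{-1+o(1)}$. An average loss gives little control there, since a small approximation error on common histories can outweigh a large error on rare ones. We therefore compare two potentials only at the times when their predictions differ appreciably.

Feedback causes a second difficulty. A policy can test which of two nearly equal channels it faces and then behave differently on each. Its DI on one channel then says little about its DI on the other. To compare feedback capacities, we let the encoder simulate the outputs that the other channel would have produced.

\subsection{The Estimator}

Set
\begin{equation}\label{eq:tuning}
\epsilon:=A\,r_n,\qquad L:=\left\lceil\frac{2\log(1/\epsilon)}{\log(1/\rho)}\right\rceil,
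\end{equation}
so that $\rho^L\le\epsilon^2$. The constant $A>1$ depends only on the class and is fixed in Section~\ref{sec:pf_learn}.

Call a pair $g=(F,G)$ of continuous piecewise affine maps on $\cZ\times\cX\times\cY$ \emph{admissible} if $F$ takes values in $\cZ$ and satisfies \eqref{eq:contract}, while $G$ is $M$-Lipschitz with values in $[-M,M]$. Such a pair is an RNN with state $S_t=F(S_{t-1},X_t,Y_t)$, $S_0=0$, and potential $G$. It defines a channel $W_g$ through
\[
w_{g,t}(y):=\frac{e^{G(S_{t-1},X_t,y)}}{\int e^{G(S_{t-1},X_t,\tilde y)}\dd\mu(\tilde y)}.
\]
Normalization at most doubles the bound and the Lipschitz constant, so $W_g\in\cW(\rho,2M,d_z)$. The quantity $\log w_{g,t}(Y_t)$ is the DV objective at time $t$ with uniform reference measure.

Let $\cG$ be a maximal set of admissible pairs whose mutual uniform distances exceed $\epsilon^2$. For $g,g'\in\cG$, define
\begin{equation}\label{eq:filter}
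T(g,g'):=\sum_{t=L+1}^n\mathbf 1\big\{\TV(w_{g,t},w_{g',t})>\epsilon\big\}\,\log\frac{w_{g,t}(Y_t)}{w_{g',t}(Y_t)}.
\end{equation}
The first stage chooses $\hat g\in\cG$ to maximize $\min_{g'\in\cG}T(g,g')$. We write $\widehat W:=W_{\hat g}$ and $\hat w_t:=w_{\hat g,t}$.

For the second stage, let $(X^m,Y^m)$ be generated by $\pi$ and $\widehat W$, and let $\widetilde Y\sim\mu$ be independent of it. With the supremum taken over RNNs $g_y$, define
\begin{equation}\label{eq:dine}
\widehat\sI_m(\pi):=\frac1m\sum_{t=1}^m\EE\log\hat w_t(Y_t)
-\sup_{g_y}\left\{\frac1m\sum_{t=1}^m\EE\,g_y(Y^t)-\log\Big(\frac1m\sum_{t=1}^m\EE\,e^{g_y(Y^{t-1},\widetilde Y)}\Big)\right\}.
\end{equation}
These expectations are taken with $D_n$ fixed. They involve only $\pi$ and the learned channel, so they cost no further channel uses. As in \cite{tsur2022}, the guarantees concern global optima of the objectives.

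\subsection{Theoretical Guarantees}

The first lemma shows that $\cG$ is small and contains a good model.

\begin{lemma}[Network class]\label{lem:net}
For all sufficiently small $\epsilon$, $\log|\cG|\le\epsilon^{-K}$. Moreover, for each $W\in\cW(\rho,M,d_z)$ there is $g^\circ\in\cG$ such that $\|\log w_{g^\circ,t}-\log w_t\|_\infty\le K\epsilon^2$ for all $t>L$ and all histories.
\end{lemma}

The second shows that no policy can often reach the histories where the learned channel is inaccurate.

\begin{lemma}[Model error along every policy]\label{lem:learn}
Under the hypotheses of Theorem~\ref{thm:di}, the following holds with probability at least $1-2n^{-2}$. For every policy, run on either $W$ or $\widehat W$, and every $m\ge1/r_n$,
\[
\frac1m\sum_{t=1}^m\EE\,\TV(w_t,\hat w_t)\le K\,r_n\sqrt{\log n}.
\]
Both densities are evaluated at the history of that run, and $D_n$ is held fixed.
\end{lemma}

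The third converts model error into DI error. Let $B$ be $d_z$ times the constant in \eqref{eq:fading}. Call a channel \emph{regular} if $|\log w_t|\le2M$ and its output densities are within $B\rho^k$ in total variation at any two histories that share the current input and the last $k$ pairs. By \eqref{eq:fading}, every channel in $\cW(\rho,2M,d_z)$ is regular.

\begin{lemma}[Perturbation of DI]\label{lem:perturb}
Let $W,W'$ be regular, and let $(X'^m,Y'^m)$ be generated by a policy $\pi'$ and $W'$. Put
\[
e_t:=\TV\big(w_t(\cdot|X'^t,Y'^{t-1}),\,w'_t(\cdot|X'^t,Y'^{t-1})\big),\qquad
\delta:=\frac1m\Big(1+\sum_{t=1}^m\EE e_t\Big).
\]
\begin{enumerate}
\item There is a policy $\pi$ with $\sI_m(\pi,W)\ge\sI_m(\pi',W')-K\omega(\delta)$.
\item If $\pi'\in\Pi(\gamma)$, then $\sI_m(\pi',W)\ge\sI_m(\pi',W')-K_\gamma\,\omega(\delta)$.
\end{enumerate}
\end{lemma}

The nearly linear dependence on $\delta$ matters. A bound of order $\sqrt\delta$ would halve the constant $\kappa$ in Theorem~\ref{thm:cap}.

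\section{Optimization over Continuous Spaces}\label{sec:opt}

\subsection{Optimizer Derivation}

Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $\cX$. An NDT is an RNN $h$ whose output at time $t$ is the channel input $X_t\in\cX$. It reads $U_t$ in the feedforward case, and $(U_t,Y_{t-1})$ in the feedback case, with $Y_0:=0$. Each NDT defines a policy. Taking the supremum over NDTs of the appropriate type, we set
\begin{equation}\label{eq:ndt}
\widehat\sC_n^\bullet:=\sup_h\widehat\sI_{m_n}(h),\qquad m_n:=\lceil1/r_n\rceil.
\end{equation}

\subsection{Theoretical Guarantees}

The finite horizon in \eqref{eq:ndt} costs little, and the restriction to RNNs costs nothing.

\begin{lemma}[Finite horizon]\label{lem:horizon}
For $W\in\cW(\rho,M,d_z)$, both capacities exist, and $|\sC_m^\bullet(W)-\sC^\bullet(W)|\le K\omega(1/m)$ for all $m\ge1$.
\end{lemma}

\begin{lemma}[Neural representation]\label{lem:neural}
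For every $m$ and every policy $\pi$, $\widehat\sI_m(\pi)=\sI_m(\pi,\widehat W)$. Moreover, $\widehat\sC_n^\bullet=\sC_{m_n}^\bullet(\widehat W)$.
\end{lemma}

\section{Concluding Remarks and Future Work}\label{sec:conc}

We have identified the minimax rate of capacity estimation for contracting unifilar channels up to logarithmic factors, and shown that a variant of the DINE--NDT method attains it. One trajectory with i.i.d.\ inputs suffices. For $d_z\ge2$, interaction with the channel improves the worst-case error by at most a power of $\log n$.

The two sides of \eqref{eq:minimax} differ by a factor of order $(\log n)^{3/2}$, and the lower bound does not cover scalar states. The upper bound does not cover unbounded outputs, and so excludes Gaussian noise. Finally, we make no claim about computation. It would be useful to know whether a smoothed form of \eqref{eq:filter}, trained by gradient methods, retains the guarantees.

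\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:di}}

Work on the event of Lemma~\ref{lem:learn}, and let $m\ge1/r_n$. Apply part~2 of Lemma~\ref{lem:perturb} to $W$ and $\widehat W$, in both orders. In each case $\delta\le Kr_n\sqrt{\log n}$, and hence $\omega(\delta)\le Kr_n\log n$. Thus $|\sI_m(\pi,\widehat W)-\sI_m(\pi,W)|\le K_\gamma r_n\log n$ for all $\pi\in\Pi(\gamma)$. Lemma~\ref{lem:neural} finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cap}}

\underline{Part 1.} On the same event, apply Lemma~\ref{lem:perturb} in both orders and take suprema over $\pi'$. Use its first part for $\FB$, and its second part with $\gamma=0$ for $\FF$. This gives
\[
|\sC_{m_n}^\bullet(\widehat W)-\sC_{m_n}^\bullet(W)|\le Kr_n\log n.
\]
The claim follows from Lemmas~\ref{lem:horizon} and~\ref{lem:neural}, since $\omega(1/m_n)\le\omega(r_n)\le Kr_n\log n$.

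\medskip\noindent\underline{Part 2.} For integers $J\ge2$ and $1\le i<J$, let $\widehat\sC_{n,J,i}$ be the estimator tuned to $\cW(i/J,J,J)$. Let $b_{n,J,i}$ be $r_n\log^2n$ evaluated at $\rho=i/J$; it increases with $i$. By Part~1 there are strictly increasing integers $n_J\ge J^2$ with the following property. For $n\ge n_J$ and each $i$, the error of $\widehat\sC_{n,J,i}$ on its class exceeds $b_{n,J,i}$ with probability at most $2n^{-2}$.

For $n_J\le n<n_{J+1}$, let $\hat\imath$ be the least $i$ such that
\[
|\widehat\sC_{n,J,i}-\widehat\sC_{n,J,j}|\le2b_{n,J,j}\qquad\text{for all }i\le j<J,
\]
and put $\widetilde\sC_n^\bullet:=\widehat\sC_{n,J,\hat\imath}$.

Fix $W$ and let $i^*=\lceil\rho J\rceil$. For large $J$ we have $i^*<J$, and padding the state with zeros shows that $W\in\cW(j/J,J,J)$ for all $j\ge i^*$. Assumption~\ref{ass:train} also holds with $J$ in place of $M$. With probability at least $1-2n^{-3/2}$, all the estimators with $j\ge i^*$ meet their bounds. In that case $\hat\imath\le i^*$, and the error of $\widetilde\sC_n^\bullet$ is at most $3b_{n,J,i^*}$. By the Borel--Cantelli lemma, this almost surely holds for all large $n$. Since $i^*/J\to\rho$, the claim follows. \hfill$\square$

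\subsection{Proof of Theorem~\ref{thm:lower}}

We build a family of channels that become slightly less noisy after a secret input sequence, the key, has been entered. The key can be entered without interrupting transmission, so it raises the capacity. An estimator that does not know the key is unlikely to see any effect. In this proof $L$ is a large integer chosen in Step~5, and $\beta>0$ is a small constant. The constants $K$ in Step~1 depend on neither.

\medskip\noindent\underline{Step 1: Construction.} Fix smooth functions with bounded derivatives as follows.
\begin{itemize}
\item $\psi:\RR\to[0,1]$ is supported in $(\rho^{1/2},\rho^{-1/2})$ and equals $1$ near $1$.
\item $\chi:\RR^{d_x}\to[0,1]$ is supported in $(-\frac12,\frac12)^{d_x}$, and $\chi(0)=1$.
\item $\sigma:[0,\infty)\to[0,2]$ is $1$-Lipschitz, and $\sigma(s)=s$ on $[0,1]$.
\item $(b,\iota,\varphi):\cX\to[-1,1]\times[0,1]\times[0,1]^{d_x}$ has a range containing $\{\pm1\}\times\{0,1\}\times[0,1]^{d_x}$.
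\end{itemize}
For the last map, take four disjoint closed subcubes of $\cX$, make $(b,\iota)$ constant and $\varphi$ affine and onto on each, and extend smoothly. Here $b$ is the transmitted bit, $\iota$ starts an attempt, and $\varphi$ enters a symbol of the key. To permit a smooth extension, we allow $\varphi$ to leave $[0,1]^{d_x}$ outside the four subcubes; nothing below uses its range there.

Put $q=\rho(1-1/L)$. For $0\le j\le L$, define
\[
\alpha_j=\frac{\beta^2q^j}{L},\qquad \delta_j=\frac{\alpha_j}{\beta},\qquad
H_j(u,s)=\alpha_j\,\sigma\Big(\frac s{\alpha_j}\Big)\,\psi\Big(\frac u{\beta q^j}\Big).
\]
Then $H_j(u,s)=0$ unless $s>0$ and $u$ lies in $I_j:=(\beta q^j\rho^{1/2},\beta q^j\rho^{-1/2})$. Since $q\le\rho$, we have $\sup I_{j+1}\le\inf I_j$, so these intervals are disjoint. Also
\[
0\le H_j\le2\alpha_j,\qquad|\partial_sH_j|\le1,\qquad|\partial_uH_j|\le K\beta/L.
\]

A key is a tuple $\xi=(\xi_0,\dots,\xi_{L-1})$ with $\xi_j\in\delta_j\ZZ^{d_x}\cap[0,1]^{d_x}$. Let $\Xi$ be the set of keys. The channel $W_\xi$ has state $(u,s)\in[0,1]^2$, padded with zeros if $d_z>2$. It starts at $(0,0)$ and obeys
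\begin{align}
u_t&=qu_{t-1}+\beta\,\iota(x_t),\nonumber\\
s_t&=\alpha_0\,\psi(\iota(x_t))+q\sum_{j=0}^{L-1}H_j(u_{t-1},s_{t-1})\,\chi\Big(\frac{\varphi(x_t)-\xi_j}{\delta_j}\Big),\label{eq:lock}\\
w(y|u,s,x)&=1+\beta\big(1+H_L(u,s)\big)\,b(x)\cos(2\pi y_1),\nonumber
\end{align}
where $y_1$ is the first coordinate of $y$. The null channel $W_0$ has the same $w$, but its state stays at $(0,0)$.

For small $\beta$ the state remains in $[0,1]^2$, since $u_t\le\rho+\beta$ and $s_t\le3\alpha_0$. At most one term of the sum in \eqref{eq:lock} is active at any point. The columns of the Jacobian of the state map therefore have $\ell_1$ norm at most $q+K\beta/L$ for $u$, at most $q$ for $s$, and at most $K\beta$ for each coordinate of $x$. As $\rho-q=\rho/L$, a small $\beta$ makes the state map satisfy \eqref{eq:contract} and be $\rho$-Lipschitz in all its arguments. The function $\log w$ is bounded by $K\beta$ and is $K\beta$-Lipschitz. Hence all these channels lie in $\cW(\rho,M,d_z)$.

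To verify \eqref{eq:product}, take noise $N$ uniform on $[0,1/\beta]^{d_y}$. Obtain the first output coordinate by applying its inverse distribution function to $\beta N_1$, and let the others be $\beta N_i$. This output map is smooth and $K\beta$-Lipschitz. We fix $\beta$ small enough that also $\rho(1+K\beta)<1$.

\medskip\noindent\underline{Step 2: The capacity gap.} Let
\[
\Gamma(a)=\int_0^1(1+a\cos2\pi y)\log(1+a\cos2\pi y)\dd y .
\]
This function is even and convex, and vanishes only at $0$. By \eqref{eq:di}, $\sC^\bullet(W_0)\le\Gamma(\beta)$.

On $W_\xi$, use a feedforward input for which the $b(X_t)$ are independent fair signs and $(\iota,\varphi)$ follows a deterministic cycle of length $L+1$. The cycle has one step with $\iota=1$, followed by $L$ steps with $\iota=0$ and $\varphi=\xi_0,\dots,\xi_{L-1}$. After step $j\in\{0,\dots,L\}$ of any cycle,
\[
1\le\frac{u}{\beta q^j}\le\frac1{1-q^{L+1}} .
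\]
For large $L$, $\psi$ equals $1$ on this range, and \eqref{eq:lock} gives $s=\alpha_j$ by induction. So $H_L=\alpha_L$ at the first use in each cycle after the initial one, and $H_L=0$ at all other uses.

The state sequence does not depend on the signs, so the outputs are i.i.d.\ uniform. By \eqref{eq:di} and the convexity bound $\Gamma(\beta(1+\alpha_L))\ge(1+\alpha_L)\Gamma(\beta)$,
\begin{equation}\label{eq:gap}
\sC^\bullet(W_\xi)-\sC^\bullet(W_0)\ge\Delta:=\frac{\alpha_L\Gamma(\beta)}{L+1}\ge\frac{c\,\rho^L}{L^2}.
\end{equation}

\medskip\noindent\underline{Step 3: Each channel use tests at most one key.} Fix a sequence of inputs and resets. Then $u_t$ does not depend on the key. We claim that if $u_t\in I_j$, all keys giving $s_t>0$ have the same $\xi_0,\dots,\xi_{j-1}$.

The claim is vacuous at the start, after a reset, and for $j=0$. Suppose that $u_t\in I_j$ with $j\ge1$, and consider a key giving $s_t>0$. Since $\iota(x_t)\le u_t/\beta<\rho^{1/2}$, the first term of \eqref{eq:lock} vanishes. Hence $u_{t-1}\in I_i$ for some $i<L$ that does not depend on the key, and
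\[
s_{t-1}>0,\qquad\|\varphi(x_t)-\xi_i\|_\infty<\delta_i/2 .
\]
The first inequality determines $\xi_0,\dots,\xi_{i-1}$ by induction on $t$, and the second determines $\xi_i$. Finally, $u_t\ge qu_{t-1}>\inf I_{i+1}$ forces $j\le i+1$. This proves the claim.

Taking $j=L$, we see that at each use at most one key has $H_L\ne0$. For all other keys the output density at that use is the one of $W_0$.

\medskip\noindent\underline{Step 4: Testing.} Let $\PP_\xi$ and $\PP_0$ be the laws of the estimator's transcript, including its internal randomness, under $W_\xi$ and $W_0$. The likelihood ratio $\mathrm d\PP_\xi/\mathrm d\PP_0$ is the product of the ratios of output densities. By Step~3, on each transcript it equals $1$ for all but at most $n$ keys. If $|\Xi|\ge2n$, then for every event $E$,
\[
\frac1{|\Xi|}\sum_{\xi\in\Xi}\PP_\xi(E)\ge\frac12\,\PP_0(E).
\]
Take $E=\{\widehat\sC<\sC^\bullet(W_0)+\Delta/2\}$. Either $\PP_0(E^c)\ge1/3$, or $\PP_\xi(E)\ge1/3$ for some $\xi$. In both cases one of our channels gives an error of at least $\Delta/2$ with probability at least $1/3$.

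\medskip\noindent\underline{Step 5: Choice of $L$.} Put $\lambda=\log(1/\rho)$. Since $\delta_j\le\rho^j/L$,
\[
\log|\Xi|\ge d_x\sum_{j=0}^{L-1}\log\frac1{\delta_j}\ge d_x\Big(L\log L+\frac{\lambda L(L-1)}2\Big).
\]
Let $L$ be the least integer for which the right side is at least $\log2n$. Then $L\to\infty$ and $L\le K\sqrt{\log n}$. By minimality, $\ell=L-2$ satisfies $d_x(\ell\log\ell+\lambda\ell^2/2)\le\log2n$. Multiplying by $\kappa^2=2\lambda/d_x$ and completing the square gives
\[
(\lambda\ell+\log\ell)^2\le\kappa^2\log2n+\log^2\ell .
\]
Thus $\lambda L+\log L\le\kappa\sqrt{\log n}+K$, that is, $\rho^L/L\ge c\,r_n$. By \eqref{eq:gap}, $\Delta\ge c\,r_n/\sqrt{\log n}$. \hfill$\square$

\section{Proofs of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:net}}

Record the values of an admissible pair on a grid of mesh $c\epsilon^2$, rounded to multiples of $c\epsilon^2$. For small $c$, two pairs with the same record are within uniform distance $\epsilon^2$. Distinct members of $\cG$ thus have distinct records, and $\log|\cG|\le K\epsilon^{-2(d_x+d_y+d_z)}\log(1/\epsilon)$.

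Next, take a fine grid on $\cZ\times\cX\times\cY$. Split each grid cube into the simplices given by the orderings of its coordinates, and interpolate $(f,\log w)$ affinely on each simplex. Each simplex has an edge parallel to every coordinate axis. So every partial derivative of the interpolant is a difference quotient of $(f,\log w)$ in the same coordinate. Because the norm is $\ell_1$, the interpolant inherits \eqref{eq:contract} and the Lipschitz constant of $\log w$. It inherits the ranges by convexity. It is therefore admissible, and for a fine enough grid it is within $\epsilon^2$ of $(f,\log w)$. By maximality, some $g^\circ=(F,G)\in\cG$ is within $2\epsilon^2$ of $(f,\log w)$.

Along any history, $\|S_t-Z_t\|\le\rho\|S_{t-1}-Z_{t-1}\|+2\epsilon^2$. For $t>L$ this gives
\[
\|S_{t-1}-Z_{t-1}\|\le d_z\rho^L+\frac{2\epsilon^2}{1-\rho}\le K\epsilon^2.
\]
Hence $|G(S_{t-1},X_t,y)-\log w_t(y)|\le K\epsilon^2$ for all $y$. Normalizing at most doubles this error. \hfill$\square$

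\subsection{Proof of Lemma~\ref{lem:learn}}\label{sec:pf_learn}

Until $A$ is fixed in Step~3, the constants $K$ do not depend on it, although the threshold $n_0$ may. Let $g^\circ$ be as in Lemma~\ref{lem:net}, and put
\[
\Lambda:=\log(n^2|\cG|),\qquad N(g):=\#\big\{L<t\le n:\ \TV(w_{g^\circ,t},w_{g,t})>\epsilon\big\}.
\]

\noindent\underline{Step 1: The selected model rarely disagrees with $g^\circ$.} Fix $g\in\cG$ and $t>L$, and condition on $(X^t,Y^{t-1})$. This determines whether $t$ is counted in $N(g)$; suppose that it is. Write $w,w^\circ,w_g$ for the three output densities at time $t$, and let $H^2=\int(\sqrt{w_g}-\sqrt{w^\circ})^2\dd\mu$. Then $H\ge\TV(w^\circ,w_g)>\epsilon$. By Lemma~\ref{lem:net}, $|w-w^\circ|\le\epsilon w^\circ/4$ for small $\epsilon$. Using $\int(w-w^\circ)\dd\mu=0$ and then the Cauchy--Schwarz inequality,
\begin{align*}
\int w\sqrt{\frac{w_g}{w^\circ}}\dd\mu
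&=1-\frac{H^2}2+\int(w-w^\circ)\Big(\sqrt{\frac{w_g}{w^\circ}}-1\Big)\dd\mu\\
&\le1-\frac{H^2}2+\frac{\epsilon H}4\le e^{-\epsilon^2/4}.
\end{align*}
Iterated conditioning gives $\EE\exp\big(-T(g^\circ,g)/2+\epsilon^2N(g)/4\big)\le1$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,
\[
T(g^\circ,g)\ge\frac{\epsilon^2N(g)}2-2\Lambda\qquad\text{for all }g\in\cG.
\]
On this event, the definition of $\hat g$ gives $T(\hat g,g^\circ)\ge\min_gT(g^\circ,g)\ge-2\Lambda$. Since $T$ is antisymmetric, $T(g^\circ,\hat g)\le2\Lambda$. Therefore
\begin{equation}\label{eq:count}
N(\hat g)\le8\Lambda/\epsilon^2 .
\end{equation}

\noindent\underline{Step 2: The inaccurate windows have small volume.} For windows of length $L$, define the continuous function and the set
\[
e_g(x,y):=\TV\big(w[0;x,y],w_g[0;x,y]\big),\qquad\cB_g:=\{(x,y):e_g(x,y)>2\epsilon\}.
\]
If $t>L$ and a history ends in the window $(x,y)$, then \eqref{eq:fading} and $\rho^L\le\epsilon^2$ give
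\begin{equation}\label{eq:window}
\big|\TV(w_t,w_{g,t})-e_g(x,y)\big|\le K\epsilon^2 .
\end{equation}
Together with Lemma~\ref{lem:net}, this shows that every time $t>L$ whose window lies in $\cB_g$ is counted in $N(g)$.

Split the data into $n'=\lfloor n/(L+1)\rfloor$ blocks of length $L+1$. Given the earlier blocks, the law of the window at the last time of a block dominates $e^{-M(2L+1)}\mu$. This follows from Assumption~\ref{ass:train} and $w\ge e^{-M}$. The window thus lies in $\cB_g$ with conditional probability at least $p_g:=e^{-M(2L+1)}\mu(\cB_g)$, and
\[
\EE\,e^{-N(g)}\le\big(1-(1-e^{-1})p_g\big)^{n'}\le e^{-n'p_g/2}.
\]
With probability at least $1-n^{-2}$, therefore, $N(g)\ge n'p_g/2-\Lambda$ for all $g\in\cG$. Combine this with \eqref{eq:count}, $L\le K\log(1/\epsilon)$ and $\Lambda\le\epsilon^{-K}\log n$. With probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:volume}
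\mu(\cB_{\hat g})\le\frac{18\,e^{M(2L+1)}\Lambda}{n'\epsilon^2}\le\epsilon^{-K}\,\frac{\log n}n .
\end{equation}
The rest of the proof takes place on this event.

\medskip\noindent\underline{Step 3: Passing to an arbitrary policy.} For a constant $K_1$, let
\[
\cA:=\big\{y\in\cY^L:\ \max_xe_{\hat g}(x,y)>K_1L\epsilon\big\}.
\]
Take $y\in\cA$ and a maximizer $x$. If $\|x_j'-x_j\|_\infty\le\epsilon\rho^{-j}$ for all $j$, then \eqref{eq:fading} gives $e_{\hat g}(x',y)\ge e_{\hat g}(x,y)-KL\epsilon$. For large $K_1$ this exceeds $2\epsilon$, so $(x',y)\in\cB_{\hat g}$. These points $x'\in\cX^{L+1}$ form a set of volume at least $v:=\prod_{j=0}^L\min\{1,\epsilon\rho^{-j}\}^{d_x}$. With $a=\log(1/\epsilon)$ and $\lambda=\log(1/\rho)$,
\[
\log\frac1v\le d_x\sum_{j\ge0}(a-j\lambda)_+\le d_x\Big(a+\frac{a^2}{2\lambda}\Big)=d_xa+\frac{a^2}{\kappa^2}.
\]
By Fubini's theorem, $\mu(\cA)\le\mu(\cB_{\hat g})/v$.

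Under any policy, on either $W$ or $\widehat W$, any $L$ consecutive outputs have a joint density bounded by $e^{2ML}$. By \eqref{eq:volume}, the output window at a time $t>L$ lies in $\cA$ with probability at most
\[
e^{2ML}\mu(\cA)\le\epsilon^{-K}\,\frac{e^{a^2/\kappa^2}\log n}n .
\]
Now \eqref{eq:tuning} gives $\kappa^2\log n=(a+\log A)^2\ge a^2+2a\log A$. Hence $e^{a^2/\kappa^2}/n\le\epsilon^{2\log A/\kappa^2}$. Fix $A$ so that $2\log A/\kappa^2\ge K+2$. Since $\log n\le1/\epsilon$ for large $n$, the probability above is at most $\epsilon$.

By \eqref{eq:window} and the definition of $\cA$, $\EE\,\TV(w_t,\hat w_t)\le KL\epsilon$ for all $t>L$. The first $L$ times add at most $L/m\le Lr_n$ to the average. As $L\le K\sqrt{\log n}$, the lemma follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:perturb}}

We prove both parts together, setting $\gamma=0$ in part~1.

\medskip\noindent\underline{Step 1: Coupling.} Generate $(V,X'^m,Y'^m)$ from $\pi'$ and $W'$. Alongside it, and without affecting it, generate $(X^m,Y^m)$ as follows. In part~1, set $X_t=X_t'$. In part~2, draw $X_t$ given $X_t'$ from the maximal coupling of $\pi_t'(\cdot|V,X^{t-1},Y^{t-1})$ and $\pi_t'(\cdot|V,X'^{t-1},Y'^{t-1})$.

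For the outputs, write
\[
p_t=w_t(\cdot|X^t,Y^{t-1}),\qquad p_t'=w_t'(\cdot|X'^t,Y'^{t-1}),\qquad\theta_t=\TV(p_t,p_t').
\]
Given $Y_t'=y'$, set $Y_t=y'$ with probability $\alpha=\min\{1,p_t(y')/p_t'(y')\}$. Otherwise draw $Y_t$ from the density $\nu=(p_t-p_t')_+/\theta_t$. Call this kernel $R_t$. Given all variables drawn before $Y_t'$, the output $Y_t$ has density $p_t$ and differs from $Y_t'$ with probability $\theta_t$.

It follows that $(X^m,Y^m)$ is generated by $W$ and a policy $\pi$. In part~1, $\pi$ consists of the conditional laws of $X_t$ given $(X^{t-1},Y^{t-1})$. In part~2, $\pi=\pi'$.

\medskip\noindent\underline{Step 2: Counting disagreements.} Let $E_t$ be the event $(X_t,Y_t)\ne(X_t',Y_t')$. Let $k_t$ be the number of consecutive agreements ending at time $t$, with $k_0=0$. Put
\[
\gamma_k'=\min\{1-e^{-2M},B\rho^k\},\qquad \Phi_k=\prod_{j\ge k}(1-\gamma_j)(1-\gamma_j').
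\]
Both sequences are summable with terms below $1$, so $\Phi_0>0$.

Write $\PP_{t-1}$ and $\EE_{t-1}$ for conditioning on $V$ and both histories up to time $t-1$, and suppose $k_{t-1}=k$. The inputs at time $t$ agree with conditional probability at least $1-\gamma_k$. When they agree, regularity of $W$ and the bound $w_t\ge e^{-2M}$ give $\theta_t\le\gamma_k'+e_t$. Thus $\PP_{t-1}(E_t^c)\ge(1-\gamma_k)(1-\gamma_k')-\EE_{t-1}e_t$, and
\[
\EE_{t-1}\Phi_{k_t}=\Phi_{k+1}\PP_{t-1}(E_t^c)+\Phi_0\PP_{t-1}(E_t)\ge\Phi_k-\EE_{t-1}e_t+\Phi_0\PP_{t-1}(E_t).
\]
Take expectations and sum over $t$. Since $0<\Phi_k\le1$,
\begin{equation}\label{eq:theta}
\bar\theta:=\frac1m\sum_{t=1}^m\EE\theta_t\le\frac1m\sum_{t=1}^m\PP(E_t)\le\frac\delta{\Phi_0}.
\end{equation}
If $\bar\theta=0$, the two values of \eqref{eq:di} coincide. Assume from now on that $\bar\theta>0$.

\medskip\noindent\underline{Step 3: Comparing the two terms of the DI.} The function $s\log s$ is $(2M+1)$-Lipschitz on $[e^{-2M},e^{2M}]$. Hence
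\begin{equation}\label{eq:first}
\frac1m\sum_{t=1}^m\EE\big|\DKL(p_t\|\mu)-\DKL(p_t'\|\mu)\big|\le K\bar\theta .
\end{equation}

For the output term, let $\zeta=\bar\theta/2$. Let $R^\circ$ be the kernel that keeps $y'$ with probability $1-\zeta$ and otherwise draws from $\mu$. Since $\nu\le e^{2M}/\theta_t$,
\[
\DKL(R_t\|R^\circ)=\alpha\log\frac\alpha{1-\zeta}+(1-\alpha)\int\nu\log\frac{(1-\alpha)\nu}\zeta\dd\mu
\le2\zeta+(1-\alpha)\log\frac{e^{2M}}{\theta_t\zeta},
\]
where terms with $\alpha=1$ in the factor $1-\alpha$ are read as zero. The mean of $1-\alpha$ over $y'\sim p_t'$ is $\theta_t$. By concavity of $\theta\log(1/\theta)$,
\begin{equation}\label{eq:kernel}
\frac1m\sum_{t=1}^m\EE\,\DKL(R_t\|R^\circ)\le2\zeta+\bar\theta\log\frac{e^{2M}}{\bar\theta\zeta}\le K\omega(\bar\theta).
\end{equation}

The primed variables are unaffected by the unprimed ones. Their joint law $P$ can therefore be generated by drawing $Y'^m$, then $(V,X'^m)$ given $Y'^m$, and then $X_1,Y_1,\dots,X_m,Y_m$ from the kernels of Step~1. Define a law $Q$ in the same way, but draw $Y'^m$ from $\mu$ and replace each $R_t$ by $R^\circ$. Since $R^\circ$ preserves $\mu$ and depends only on $Y_t'$, the vector $Y^m$ is uniform under $Q$. Data processing and the chain rule give
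\[
\DKL(P_{Y^m}\|\mu)\le\DKL(P\|Q)=\DKL(P_{Y'^m}\|\mu)+\sum_{t=1}^m\EE\,\DKL(R_t\|R^\circ).
\]
Insert this, \eqref{eq:first} and \eqref{eq:kernel} into \eqref{eq:di}. We obtain $\sI_m(\pi,W)\ge\sI_m(\pi',W')-K\omega(\bar\theta)$. By \eqref{eq:theta}, $\omega(\bar\theta)\le\omega(\delta)/\Phi_0$, which proves both parts. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:horizon}}

Let $W'$ act as $W$, except that its state returns to $z_0$ after every $m$ uses. By \eqref{eq:fading}, $W'$ is regular, and $\TV(w_t,w_t')\le B\rho^{(t-1)\bmod m}$ at every history. Lemma~\ref{lem:perturb}, applied in both orders at horizon $km$, gives
\[
|\sC_{km}^\bullet(W)-\sC_{km}^\bullet(W')|\le K\omega(1/m)\qquad\text{for all }k\ge1.
\]

We claim that $\sC_{km}^\bullet(W')=\sC_m^\bullet(W)$. Independent repetition of a block policy gives ``$\ge$''. For the reverse inequality, the first term of \eqref{eq:di} splits over the $k$ blocks. Since $\mu$ is a product measure, $\DKL(P_{Y^{km}}\|\mu)$ is at least the sum of the divergences of the output blocks. The DI is thus at most the sum of the DIs of the blocks. Each block is marginally generated by $W$ and a policy, which is feedforward if the original policy is. This proves the claim.

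Comparing both $\sC_m^\bullet(W)$ and $\sC_k^\bullet(W)$ with $\sC_{km}^\bullet(W)$, we get
\[
|\sC_m^\bullet(W)-\sC_k^\bullet(W)|\le K\omega(1/m)+K\omega(1/k).
\]
The sequence is Cauchy, and letting $k\to\infty$ gives the bound. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:neural}}

Fix $m$. Suppose that for each $t\le m$ we are given a Borel function of the first $t$ inputs, with values in a fixed compact box. We first show that some sequence of RNNs with outputs in that box converges to these functions $\mu$-almost everywhere. An affine state update can maintain a time counter and a shift register of the inputs. The desired output is then one Borel function on a disjoint union of $m$ cubes. It is an almost everywhere limit of continuous functions, and hence of ReLU networks. Clipping to the box is also a ReLU operation.

The first term of \eqref{eq:dine} equals the first term of \eqref{eq:di} for $\widehat W$. Let $\tau$ be independent and uniform on $\{1,\dots,m\}$. The expression in braces in \eqref{eq:dine} is the DV objective for the laws of $(\tau,Y^\tau)$ and $(\tau,Y^{\tau-1},\widetilde Y)$. By the chain rule, their divergence is $\DKL(P_{Y^m}\|\mu)/m$. The optimal potential is the log-density of $Y_t$ given $Y^{t-1}$, which is bounded by $2M$. By the preceding paragraph and bounded convergence, RNNs approach its value. Hence $\widehat\sI_m(\pi)=\sI_m(\pi,\widehat W)$.

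It remains to show that NDTs approach $\sC_m^\bullet(\widehat W)$. Every probability kernel into a cube can be sampled by a Borel function of its argument and an independent uniform variable. So the law of $(X^m,Y^m)$ under any policy is reproduced by $X_t=\phi_t(U^t,Y^{t-1})$ for Borel maps $\phi_t$. For a feedforward policy these maps depend only on $U^t$. Given $U^m=u$, the output has density
\[
p_\phi(y|u)=\prod_{t=1}^m\hat w_t\big(y_t\,\big|\,\phi_1(u_1),\dots,\phi_t(u^t,y^{t-1}),\,y^{t-1}\big)\in[e^{-2Mm},e^{2Mm}].
\]
With $\bar p_\phi(y)=\int p_\phi(y|u)\dd\mu(u)$, formula \eqref{eq:di} becomes
\[
m\,\sI_m(\pi,\widehat W)=\iint p_\phi\log p_\phi\dd\mu(y)\dd\mu(u)-\int\bar p_\phi\log\bar p_\phi\dd\mu(y).
\]
Approximate the $\phi_t$ almost everywhere by NDTs. Each $\hat w_t$ is continuous in the inputs, so the densities converge almost everywhere, and the right side converges by bounded convergence. Taking $m=m_n$ completes the proof. \hfill$\square$

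\end{document}
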